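# The Cost of Agreeing on a Spanner in the Broadcast Congested Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian solver of Forster and de Vos rests on a broadcast algorithm that computes a $(2k-1)$-spanner in $\tilde O(n^{1/k})$ rounds, such that both endpoints of each edge know whether it was selected. We show that the factor $n^{1/k}$ is necessary for spanners of the size they obtain, and we determine the whole tradeoff between size and rounds. For fixed $k$ and $1\le R\le n^{1/k}$, the best size attainable in $\tilde O(R)$ rounds of the Broadcast Congested Clique is $\tilde\Theta(n^2/R)$ if $k=2$, and $\tilde\Theta\big(n^2/(nR)^{(k-1)/(k+1)}\big)$ if $k\ge3$. These lower bounds are unconditional for stretch $3$, $5$ and $9$. For other stretches they assume Erdős's girth conjecture, and a weaker polynomial bound holds without it. The upper bounds are randomized, need no conjecture, and allow polynomially bounded integer weights.

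## 1 Introduction

In the *Broadcast Congested Clique (BCC)*, each of the $n$ vertices of a graph is a processor that initially knows its incident edges. In every round, it announces $O(\log n)$ bits to all other processors. A vertex can thus take many decisions about its edges at once, but it can report only a few of them.

This is the first obstacle that Forster and de Vos [FdV22] face in developing the Laplacian paradigm for this model. Their flow algorithm uses a Laplacian solver, the solver uses a spectral sparsifier, and the sparsifier is built by repeatedly removing spanners from the graph. To remove a spanner, both endpoints of every edge must know whether the edge belongs to it. We call a spanner with this property *agreed*.

Adapting the algorithm of Baswana and Sen [BS07], they compute an agreed $(2k-1)$-spanner of expected size $O(kn^{1+1/k})$. For polynomially bounded weights this takes $O(kn^{1/k}\log n)$ rounds, even in the Broadcast CONGEST model [FdV22, Lemmas 3.1 and 3.2].

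The factor $n^{1/k}$ is spent on agreement. On unweighted graphs, $O(k^2)$ broadcast rounds suffice for the Baswana–Sen algorithm if only the vertex that selects an edge has to know about it. In the CONGEST model, one more round informs the other endpoint. In [FdV22], as in the earlier BCC implementation of Becker et al. [BFKL21], every selected edge is announced. This looks wasteful, since each edge concerns only two vertices, and a short public rule might settle many edges at once.

Known lower bounds do not exclude such a rule. Some concern other spanner problems in the CONGEST model [CKPY16, CD18]. Others require one party to output the entire spanner [FWY20]. Robinson [Rob21] bounds the total information that the vertices must receive, but this bound is smaller than what a single BCC round delivers.

**Our contributions.** We determine how sparse an agreed spanner can be after a given number of rounds. Define

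$$
S_k(n,R):=\begin{cases} n^2/R & \text{if } k=2,\\[2pt] n^2/(nR)^{\frac{k-1}{k+1}} & \text{if } k\ge 3.\end{cases}
$$

At $R=n^{1/k}$, both expressions equal $n^{1+1/k}$. Our main result is the following lower bound.

**Theorem 1.1.** *Fix $k\ge2$ for which the girth conjecture holds, such as $k\in\{2,3,5\}$, and let $1\le R\le n^{1/k}$. Suppose that on every unweighted $n$-vertex graph, an $R$-round BCC algorithm computes an agreed $(2k-1)$-spanner with at most $S$ edges, with probability at least $1/2$. Then $S=\Omega(S_k(n,R)/\log^5 n)$.*

For example, agreeing on a $3$-spanner with $n^{2-\epsilon}$ edges takes $\tilde\Omega(n^\epsilon)$ rounds for $0<\epsilon\le 1/2$. The same task takes a constant number of rounds in the CONGEST model. For spanners of the usual size we obtain the following.

**Corollary 1.2.** *Fix $k\ge2$, and consider BCC or Broadcast CONGEST algorithms that compute an agreed $(2k-1)$-spanner with probability at least $1/2$.*

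1. *If the girth conjecture holds for $k$, then size $O(n^{1+1/k})$ requires $\Omega(n^{1/k}/\log n)$ rounds.*
2. *Unconditionally, size $\tilde O(n^{1+1/k})$ requires $\tilde\Omega(n^{1/(3k-4)})$ rounds.*

In the first case, the spanner algorithm of Forster and de Vos is therefore optimal up to a factor $O(\log^2n)$. Their sparsifier uses $k=\lceil\log n\rceil$, so our bounds limit the spanner algorithm itself and not their later applications of it.

We complement Theorem 1.1 with an algorithm that matches it for every $R$.

**Theorem 1.3.** *Let $2\le k\le\log n$ and $1\le R\le n^{1/k}$. For graphs with polynomially bounded positive integer weights, there is a BCC algorithm that with high probability computes an agreed $(2k-1)$-spanner with $\tilde O(S_k(n,R))$ edges in $\tilde O(R)$ rounds.*

The table shows the two ends of the tradeoff in the cases where it is unconditional. All entries are tight up to polylogarithmic factors.

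| Stretch | Optimal size | Rounds to agree on that size | Size in polylogarithmic rounds |
|---|---|---|---|
| 3 | $n^{3/2}$ | $n^{1/2}$ | $n^2$ |
| 5 | $n^{4/3}$ | $n^{1/3}$ | $n^{3/2}$ |
| 9 | $n^{6/5}$ | $n^{1/5}$ | $n^{4/3}$ |

**Overview.** For the lower bound in Section 3, we replace each edge of a high-girth graph by a random biclique. Similar blow-ups were used for fault-tolerant spanners [BDPW18], where stretch three is also exceptional, and in [FWY20].

A biclique that consists of a single edge must be kept. A leaf of a star cannot tell the star from a single edge, so it keeps its edge, and the center has to go along. The center, in turn, cannot tell a star from a large biclique. Hence large bicliques are kept too, even though all their vertices know that most of the edges are redundant.

This reasoning follows the coordinated attack problem [HM90] and the electronic mail game [Rub89]. The cost of *verifying* agreement on edges by broadcast was studied in [PP17]. Our difficulty is that broadcasts can be coded, so that one message helps many vertices with different side information. We handle this by doubling one side of the biclique at a time, and examining each doubling from a random set of vertices of a suitable size.

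The algorithm in Section 4 publishes $\tilde O(R)$ edges per vertex and discards every edge that has a short detour among the published edges. As in [BS07], one edge between two clusters provides detours for the others. We obtain the clusters from random walks, correlated through exponential clocks in the spirit of [Coh97, LE18].

To handle weights, we use the idea of Bodwin, Dinitz and Robelle [BDR22] of alternating between light and heavy edges and splitting at the heaviest one. For even $k$, plain alternation loses a polynomial factor. We therefore end the walk with two descending steps. These are analyzed through a pointwise version of the classical fact that $H(X_t\mid X_0)$ is concave in $t$ for a stationary Markov chain.

## 2 Preliminaries

We first fix the models and the problem. Then we collect the facts on girth and information that we need.

### 2.1 Models

Vertices have identifiers $1,\dots,n$. Each vertex knows its neighbors and the weights of its edges, and local computation is free. In the BCC, each vertex sends one $O(\log n)$-bit message per round, which everyone receives. In the Broadcast CONGEST model only its neighbors receive the message, so the BCC can simulate this model. Our lower bounds allow shared randomness. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$.

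### 2.2 Spanners and Girth

A subgraph $H\subseteq G$ is a *$(2k-1)$-spanner* if $d_H(u,v)\le(2k-1)d_G(u,v)$ for all $u,v$.

**Definition 2.1.** An execution computes an *agreed* spanner $H$ if $H$ is a spanner and every vertex outputs exactly its incident edges in $H$.

Let $\gamma_k(N)$ be the largest number of edges in an $N$-vertex graph of girth greater than $2k$. Such a graph has no proper $(2k-1)$-spanner. The *girth conjecture for $k$* [Erd64] states that $\gamma_k(N)=\Omega(N^{1+1/k})$.

**Theorem 2.2** ([Wen91, LUW95]). *The girth conjecture holds for $k\in\{2,3,5\}$. For every fixed $k\ge2$, we have $\gamma_k(N)=\Omega(N^{1+2/(3k-2)})$.*

By discarding at most half of the edges, we may take these graphs to be bipartite.

### 2.3 Information Theory

We measure information in nats. We use two standard consequences of the chain rule.

* **(I1)** If $X_1,\dots,X_r$ are independent given $W$, then $\sum_i I(X_i;\Pi\mid W)\le I(X_1,\dots,X_r;\Pi\mid W)$.
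* **(I2)** If $X$ and $Y$ are independent given $W$, then $I(X;\Pi\mid W)\le I(X;\Pi\mid W,Y)$.

**Lemma 2.3.** *Let $F\in[0,1]$ be a function of $(\Pi,W)$. Let $E_0,E_1$ be events determined by $(X,W)$, each of probability at least $q$. Suppose $W$ has the same distribution given $E_0$ as given $E_1$. Then*
$$\big|\mathbb E[F\mid E_0]-\mathbb E[F\mid E_1]\big|\le\sqrt{2I(X;\Pi\mid W)/q}.$$

*Proof.* Let $\Delta(X,W)$ be the Kullback–Leibler divergence of the law of $\Pi$ given $(X,W)$ from its law given $W$. By Pinsker's inequality, $|\mathbb E[F\mid X,W]-\mathbb E[F\mid W]|\le\sqrt{\Delta/2}$. Since $\Delta\ge0$ has mean $I:=I(X;\Pi\mid W)$, we have $\mathbb E[\Delta\mid E_a]\le I/q$ for $a\in\{0,1\}$. By Jensen's inequality, $\mathbb E[F\mid E_a]$ is within $\sqrt{I/(2q)}$ of $\mathbb E\big[\mathbb E[F\mid W]\mid E_a\big]$. The latter does not depend on $a$. ∎

The next lemma is needed only for stretch three.

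**Lemma 2.4.** *Let $\alpha\in\{0,1\}^\sigma$ and $u\in[\sigma]$ be independent and uniform. For every random variable $\Pi$,*
$$I(\alpha(u),u;\Pi)\le 2I(u;\Pi\mid\alpha)+\tfrac2\sigma I(\alpha;\Pi).$$

*Proof.* Condition on a value of $\Pi$. Let $P$ be the law of $(\alpha(u),u)$, let $P'$ be the law of $(\alpha(u'),u')$ for a fresh uniform $u'$, and let $U$ be uniform on $\{0,1\}\times[\sigma]$. Put $\epsilon_i=\mathbb E[(-1)^{\alpha(i)}]$. By Jensen's inequality,
$$
\mathrm{KL}(P\|U)=2\,\mathrm{KL}(P\|P')+\mathbb E_P\ln\frac{P'^2}{UP}\le 2\,\mathrm{KL}(P\|P')+\ln\Big(1+\frac1\sigma\sum_i\epsilon_i^2\Big).
$$
By data processing, $\mathrm{KL}(P\|P')$ is at most the divergence of the law of $(\alpha,u)$ from that of $(\alpha,u')$. The mean of this divergence over $\Pi$ is $I(u;\Pi\mid\alpha)$.

By Pinsker's inequality and subadditivity of entropy, $\frac12\sum_i\epsilon_i^2$ is at most the divergence of the law of $\alpha$ from uniform. The mean of this divergence is $I(\alpha;\Pi)$. Averaging over $\Pi$ proves the lemma. ∎

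## 3 Lower Bounds

Throughout this section, fix an $R$-round algorithm. An execution *succeeds* if it computes an agreed $(2k-1)$-spanner with at most $S$ edges. We assume that this happens with probability at least $1/2$ on every unweighted input.

An edge is *kept* if the execution succeeds and the edge is in the spanner. Thus at most $S$ edges are ever kept.

Let $\Pi$ consist of all random coins, all messages, and one bit that indicates success. The input will be generated from random variables $Z$ that are independent of the coins. Hence
$$I(Z;\Pi)\le\beta\qquad\text{for some }\beta=O(nR\log n).$$
Agreement enters the proofs only through the following observation.

> Whether an edge is kept is determined by $\Pi$ together with the neighborhood of either one of its endpoints.

### 3.1 Arbitrary Stretch

**Lemma 3.1.** *Let $G_0$ be a bipartite graph with $N$ vertices, $m_0$ edges, and girth greater than $2k$. Let $s\ge2$ be a power of two with $2sN\le n$, and put $L=2\log_2s+1$. If $\beta\le m_0/(200L^3)$, then $S\ge m_0s^2/(4L)$.*

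*Proof.* Replace each vertex $x$ of $G_0$ by a class $C_x$ of $2s$ vertices. Any remaining vertices are isolated. Number the following $L$ shapes from $1$ to $L$:
$$(1,1),\ (1,2),\ (1,4),\ \dots,\ (1,s),\ (2,s),\ (4,s),\ \dots,\ (s,s).$$
For each edge $g=xy$ of $G_0$, with $x$ on the left, independently choose a uniform level $\ell_g\in[L]$. Then choose uniform subsets $A_g\subseteq C_x$ and $B_g\subseteq C_y$ whose sizes are given by shape $\ell_g$. The input graph is the union of the bicliques $A_g\times B_g$. Write $Z_g=(\ell_g,A_g,B_g)$ and $Z^y=(Z_g)_{g\ni y}$.

Let $\varphi_g(\ell)$ be the expected fraction of $A_g\times B_g$ that is kept, given $\ell_g=\ell$. At level $1$ the biclique is a single edge. Any other path between its endpoints projects to a walk from $x$ to $y$ in $G_0-g$, and so has length at least $2k$. Every successful execution therefore keeps this edge, which gives $\varphi_g(1)\ge1/2$.

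Now consider consecutive levels $\ell$ and $\ell+1$ with shapes $(a,t)$ and $(a,2t)$. The steps that double the left side are symmetric.

Fix a right vertex $y$. Choose a uniform set $J\subseteq C_y$ of size $s/(2t)$, independently of the input and the execution. Let $W$ consist of $J$ and all edges incident to $J$.

Given $J$, the variable $W$ reveals a separate function of each $Z_g$ with $g\ni y$. These variables thus remain independent given $W$. Put $I_g=I(Z_g;\Pi\mid W)$. By (I1) and the chain rule,
$$\sum_{g\ni y}I_g\le I(Z^y;\Pi\mid W)\le I(Z^y;\Pi\mid J)=I(Z^y;\Pi).$$
The variables $Z^y$ of different right vertices are independent. A second application of (I1) gives $\sum_gI_g\le\beta$.

Fix $g\ni y$, and define
$$E_0=\{\ell_g=\ell,\ |B_g\cap J|=1\},\qquad E_1=\{\ell_g=\ell+1,\ |B_g\cap J|=1\}.$$
Given either level, $X=|B_g\cap J|$ is hypergeometric with mean $\mu\in\{1/4,1/2\}$. Hence
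$$\mathbb P[X=1]\ge\mathbb E[X]-\mathbb E[X(X-1)]\ge\mu-\mu^2\ge 3/16.$$
So both events have probability at least $3/(16L)$.

Under either event, $J$ is uniform, the vertex $v$ in $B_g\cap J$ is uniform in $J$, and $A_g$ is a uniform set of size $a$. The other bicliques are unaffected. Thus $W$ has the same law under both events.

Let $F$ be the fraction of $A_g\times\{v\}$ that is kept, with $F=0$ if $|B_g\cap J|\ne1$. This is a function of $(\Pi,W)$, since $W$ contains the neighborhood of $v$.

Given the input and the execution, the probability that $|B_g\cap J|=1$ depends only on $\ell_g$, and on this event $v$ is uniform in $B_g$. Therefore $\mathbb E[F\mid E_0]=\varphi_g(\ell)$ and $\mathbb E[F\mid E_1]=\varphi_g(\ell+1)$. Lemma 2.3 and concavity of the square root give
$$\frac1{m_0}\sum_g|\varphi_g(\ell)-\varphi_g(\ell+1)|\le\frac1{m_0}\sum_g\sqrt{11LI_g}\le\sqrt{11L\beta/m_0}.$$

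Over all $L-1$ steps, the average of $\varphi_g$ drops by at most $\sqrt{11/200}<1/4$. So the average of $\varphi_g(L)$ is at least $1/4$. Each biclique has level $L$ with probability $1/L$, and it then has $s^2$ edges. The expected number of kept edges is thus at least $m_0s^2/(4L)$. ∎

### 3.2 Stretch Three

Above, the algorithm has to spend about one bit per edge of $G_0$. For stretch three, an indispensable edge can coexist with a dense graph between the same two classes. We use this to force about $s$ bits per edge of $G_0$.

**Lemma 3.2.** *Let $k=2$, and let $G_0$ be a bipartite graph with $N$ vertices, $m_0$ edges, and no $4$-cycle. Let $s\ge2$ be a power of two with $2sN\le n$, and put $L=\log_2s+1$. If $\beta\le m_0s/(1500L^3)$, then $S\ge m_0s^2/(16L)$.*

*Proof.* Left classes now have $2s$ vertices, and right classes have $s$ vertices. A *cell* is a pair $c=(g,v)$, where $g=xy$ is an edge of $G_0$ with $x$ on the left, and $v\in C_y$. There are $M=m_0s$ cells. We make the following choices independently.

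* For each $g=xy$, choose a uniform $\alpha_g\in\{0,1\}^{C_x}$. A vertex $u\in C_x$ is *marked* for $g$ if $\alpha_g(u)=1$.
* For each cell $c=(g,v)$, choose $t_c$ uniformly from $\{1,2,4,\dots,s\}$, and then a uniform set $Q_c\subseteq C_x$ of size $t_c$.

If $t_c=1$, we join $v$ to the vertex in $Q_c$. Otherwise we join $v$ to the marked vertices in $Q_c$. For a vertex $z$ of $G_0$, let $Z^z$ collect all choices made for the edges $g\ni z$, and let $\alpha^z=(\alpha_g)_{g\ni z}$.

For a cell $c=(g,v)$ and a uniform $u\in Q_c$, define
$$
\varphi_c(t)=\mathbb P[uv\text{ is kept}\mid t_c=t,\ \alpha_g(u)=1],\qquad
\varphi_c(0)=\mathbb P[uv\text{ is kept}\mid t_c=1,\ \alpha_g(u)=0].
$$
We follow the sequence $\varphi_c(0),\varphi_c(1),\varphi_c(2),\varphi_c(4),\dots,\varphi_c(s)$.

**Step 1: Unmarked endpoints.** Condition on $Q_c=\{u\}$ with $u$ unmarked. With probability at least $1/2$, no other cell of $g$ has the set $\{u\}$. In that case $uv$ is the only edge between $C_x$ and $C_y$ that touches $u$ or $v$.

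The input is bipartite, so a detour of length at most three has the form $v,u',v',u$. It projects to a walk $y,x',y',x$ in $G_0$. Since $G_0$ has no $4$-cycle, $x'=x$ or $y'=y$. This forces $u'=u$ or $v'=v$, so no detour exists. Hence $\varphi_c(0)\ge1/4$.

**Step 2: From unmarked to marked endpoints.** Fix a right vertex $y$ and $v\in C_y$, and write $Q^v=(Q_{(g,v)})_{g\ni y}$. Let $\Gamma$ be the set of edges $g\ni y$ with $t_{(g,v)}=1$. For $g\in\Gamma$, write $Q_{(g,v)}=\{u_g\}$ and $b_g=\alpha_g(u_g)$. Set $b_g=0$ for the other edges $g\ni y$.

Let $Y$ consist of $\Gamma$ and the pairs $(\alpha_g,Q_{(g,v)})$ for $g\ni y$ outside $\Gamma$. Let $W=(Y,(u_g)_{g\in\Gamma})$. Then $W$ determines the neighborhood of $v$. Given $W$, the bits $b_g$ with $g\in\Gamma$ are independent and uniform.

For $c=(g,v)$, put $I_c=I(b_g;\Pi\mid W)$. Apply Lemma 2.3 to the events $\{g\in\Gamma,\ b_g=a\}$ for $a\in\{0,1\}$, each of probability $1/(2L)$. Let $F$ indicate that $g\in\Gamma$ and $u_gv$ is kept. We obtain
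$$|\varphi_c(0)-\varphi_c(1)|\le\sqrt{4LI_c}.$$

To bound the sum of the $I_c$, order $\Gamma$ and let $W_g$ consist of $Y$ and the pairs $(\alpha_{g'},u_{g'})$ for earlier $g'\in\Gamma$. Below, sums over $\Gamma$ are taken for each value of $Y$ and then averaged. We use (I1), the chain rule with (I2), and Lemma 2.4, in this order:
$$
\begin{aligned}
\sum_{g\ni y}I_{(g,v)}
&\le I\big((b_g,u_g)_{g\in\Gamma};\Pi\mid Y\big)\\
&\le\sum_{g\in\Gamma}I(b_g,u_g;\Pi\mid W_g)\\
&\le2\sum_{g\in\Gamma}I(u_g;\Pi\mid W_g,\alpha_g)+\frac1s\sum_{g\in\Gamma}I(\alpha_g;\Pi\mid W_g).
\end{aligned}
$$
In the first sum of the last line, (I2) lets us condition on all of $\alpha^y$. The chain rule then bounds that sum by $I(Q^v;\Pi\mid\alpha^y)$. The second sum is at most $I(Z^y;\Pi)$, again by the chain rule.

The variables $Q^v$ with $v\in C_y$ are independent given $\alpha^y$. Summing over these $s$ vertices thus gives at most $3I(Z^y;\Pi)$. Summing over $y$ gives $\sum_cI_c\le3\beta$. The average of $|\varphi_c(0)-\varphi_c(1)|$ is therefore at most $\sqrt{12L\beta/M}$.

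**Step 3: Doubling.** Let $t\le s/2$ be a power of two. Fix a left vertex $x$ and an independent uniform set $J\subseteq C_x$ of size $s/(2t)$. Now let $W$ consist of $J$, of $\alpha^x$, and, for each cell $c=(g,v)$ with $g\ni x$, of $Q_c\cap J$ and the edges between $v$ and $J$.

The sets $Q_c$ of these cells are independent given $W$. Put $I_c=I(Q_c;\Pi\mid W)$. As in Lemma 3.1, these terms sum to at most $I(Z^x;\Pi)$. Over all $x$, they sum to at most $\beta$.

For a cell $c=(g,v)$, let $E_0$ be the event that $t_c=t$ and $Q_c\cap J$ consists of one vertex $u$, which is marked. Define $E_1$ in the same way with $t_c=2t$. By the calculation in Lemma 3.1, both events have probability at least $3/(32L)$.

Under either event, $J$ is uniform, $u$ is uniform in $J$, and $\alpha_g$ is uniform subject to $\alpha_g(u)=1$. The only edge between $v$ and $J$ is $uv$, and all other choices are unaffected. So $W$ has the same law under both events.

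Whether $uv$ is kept is a function of $(\Pi,W)$, since $W$ contains the neighborhood of $u$. Given all choices for the input, the execution, and $|Q_c\cap J|=1$, the vertex $u$ is uniform in $Q_c$. Moreover, the probability of $|Q_c\cap J|=1$ depends only on $t_c$. So $uv$ is kept with probability $\varphi_c(t)$ under $E_0$ and $\varphi_c(2t)$ under $E_1$. By Lemma 2.3, the average of $|\varphi_c(t)-\varphi_c(2t)|$ is at most $\sqrt{22L\beta/M}$.

**Step 4: Counting.** Steps 2 and 3 make $L$ comparisons, with a total loss of at most $\sqrt{22/1500}<1/8$. Hence the average of $\varphi_c(s)$ is at least $1/8$. A cell has $t_c=s$ with probability $1/L$, and each vertex of $Q_c$ is marked with probability $1/2$. Different cells contribute different edges. The expected number of kept edges is thus at least $M\cdot\frac1L\cdot\frac s2\cdot\frac18=m_0s^2/(16L)$. ∎

### 3.3 Choosing the Parameters

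**Theorem 1.1** (Restated). *Fix $k\ge2$ for which the girth conjecture holds, and let $1\le R\le n^{1/k}$. If an $R$-round BCC algorithm computes an agreed $(2k-1)$-spanner with at most $S$ edges with probability at least $1/2$ on every unweighted graph, then $S=\Omega(S_k(n,R)/\log^5n)$.*

*Proof.* Suppose more generally that $\gamma_k(N)=\Omega(N^{1+\eta})$ for some $0<\eta<1$, and put $\theta=\frac{1-\eta}{1+\eta}$. We show that for every $R\ge1$,
$$S=\Omega\left(\frac{n^2}{(nR)^\theta\log^5n}\right).\tag{1}$$

Let $C$ be a large constant. Take the largest power of two $s\ge2$ for which $N=\lfloor n/(2s)\rfloor$ satisfies $N^{1+\eta}\ge CnR\log^4n$. If there is none, then $n^{1+\eta}=O(nR\log^4n)$, and (1) follows from $S\ge\gamma_k(n)$.

Otherwise Lemma 3.1 applies and gives
$$S=\Omega(N^{1+\eta}s^2/\log n)=\Omega\big(n^2/(N^{1-\eta}\log n)\big).$$
By maximality of $s$ we have $N^{1+\eta}=O(nR\log^4n)$, which yields (1). Taking $\eta=1/k$ proves the theorem for $k\ge3$.

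For $k=2$, take instead the largest power of two $s\ge2$ with $\sqrt N\ge CR\log^4n$. If there is none, the claim follows from $S=\Omega(n^{3/2})$. Otherwise, choose $G_0$ with $m_0=\Omega(N^{3/2})$, so that $m_0s=\Omega(n\sqrt N)$. Lemma 3.2 applies and gives
$$S=\Omega\big(n^2/(\sqrt N\log n)\big)=\Omega\big(n^2/(R\log^5n)\big).$$
This completes the proof. ∎

*Proof of Corollary 1.2.* For the first part, let $S\le\lambda n^{1+1/k}$ for a constant $\lambda$. With $N=\lfloor n/(2s)\rfloor$, the bound in Lemma 3.1 is $\Omega(n^{1+1/k}s^{1-1/k}/\log s)$. This exceeds $S$ for a sufficiently large constant $s$. So the hypothesis on $\beta$ must fail, and $nR\log n=\Omega(n^{1+1/k})$.

For the second part, use (1) with $\eta=2/(3k-2)$, so that $\theta=(3k-4)/(3k)$. Then $S=\tilde O(n^{1+1/k})$ implies $nR=\tilde\Omega(n^{(3k-3)/(3k-4)})$.

Both bounds carry over to the Broadcast CONGEST model by simulation. If the network is required to be connected, join every vertex to a new hub by its own path of $k$ edges. These fixed paths create no detour shorter than $2k$, and they increase $n$ by a constant factor. The proofs are otherwise unchanged. ∎

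## 4 A Matching Algorithm

In this section we prove Theorem 1.3. We order the edges by weight, break ties by identifiers, and write $\preceq$ for this order. To *publish* an edge is to broadcast it together with its weight.

### 4.1 Stretch Three

For $k=2$, it suffices to change the sampling rate in the Baswana–Sen algorithm.

Each vertex becomes a *center* with probability $R/n$ and announces this. Each vertex $v$ publishes its lightest edge $e_v$ to a neighboring center $c(v)$. If it has no such neighbor, we set $e_v=\infty$. An edge $uv$ is *light* if $uv\preceq e_u$ or $uv\preceq e_v$. Both endpoints can test this.

For each center $c$, every vertex $u$ then publishes its lightest non-light edge $uv'$ with $c(v')=c$, if it has one. The output consists of the light edges and the published edges.

An omitted edge $uv$ has the detour $u,v',c(v),v$, where $uv'$ is the edge that $u$ published for $c(v)$. Here $e_{v'}\prec uv'\preceq uv$ and $e_v\prec uv$, so the stretch is at most three.

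With high probability there are $O(R\log n)$ centers, and each $v$ has $O((n/R)\log n)$ incident edges $e\preceq e_v$. Since $R\le\sqrt n$, we obtain $O((n^2/R)\log n)$ edges in $O(R\log n)$ rounds.

### 4.2 Alternating Random Walks

From now on, let $k\ge3$. Put $K=32k$, and define $D$ by
$$D^{(k+1)/2}R^{(k-1)/2}=200Kn.$$
Then $nD=O(S_k(n,R))$. The algorithm maintains a set of *live* edges, and both endpoints of an edge know whether it is live. Let $m$ be the number of live edges, and let $d(v)$ be the live degree of $v$. We ignore vertices of live degree zero.

**The split graph.** Replace each live edge by $K$ numbered parallel copies. At each vertex $v$, sort the $Kd(v)$ incident copies, first by $\preceq$ and then by number. Cut this list into $K$ blocks of length $d(v)$, and attach block $i$ to a *node* $(v,i)$, for $0\le i<K$.

The resulting multigraph has at most $Kn$ nodes and $Km$ edges. It thus has $2Km$ *arcs*, that is, edges with a direction. Any two nodes are joined by at most $K$ edges. We compare copies by their underlying edges.

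A node $x=(v,i)$ has degree $d(x)=d(v)$. We write $x\pm1=(v,(i\pm1)\bmod K)$. These shifts preserve degrees, and hence the distribution $\pi(x)=d(x)/(2Km)$.

**The walk.** For $1\le t<k$, let $\sigma_t=+1$ if $t$ is odd and $t<k-1$, and let $\sigma_t=-1$ otherwise. Draw $x_1$ from $\pi$. For $t=1,\dots,k$, let $e_t$ be a uniform edge at $x_t$, and let $y_t$ be its other end. If $t<k$, set $x_{t+1}=y_t+\sigma_t$.

Each step is a uniformly distributed arc. Given one step, the earlier and later parts of the walk are independent. Read backwards, the walk follows the same rule with the opposite shifts.

For $i\le j$, define
$$\kappa_{ij}(x,y)=\frac{\mathbb P[x_i=x,\ y_j=y]}{\sqrt{\pi(x)\pi(y)}}.$$
We write $\kappa_{ij}$ for the random variable $\kappa_{ij}(x_i,y_j)$.

**Definition 4.1.** A triple $i<h<j$ is *useful* for the walk if $e_t\preceq e_h$ for all $t\in[i,j]$, and
$$\kappa_{i,h-1}\,\kappa_{h+1,j}\le R\,\kappa_{ij}.\tag{2}$$

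Informally, (2) says that the two ends of this part of the walk are joined in many other ways as well. To find useful triples when $k$ is even, we need the following inequality.

**Lemma 4.2.** $\displaystyle\mathbb E\left[\frac{\kappa_{12}\,\kappa_{23}}{\kappa_{22}\,\kappa_{13}}\right]\le1$.

*Proof.* Let $B(x,y)$ be the number of edges between $x$ and $y$, divided by $\sqrt{d(x)d(y)}$. Put $A(a,x)=B(a,x-\sigma_1)$ and $C(y,b)=B(y+\sigma_2,b)$. Then
$$\mathbb P[(x_1,x_2,y_2,y_3)=(a,x,y,b)]=\sqrt{\pi(a)\pi(b)}\,A(a,x)B(x,y)C(y,b).$$
On this event,
$$\kappa_{22}=B(x,y),\quad\kappa_{12}=(AB)(a,y),\quad\kappa_{23}=(BC)(x,b),\quad\kappa_{13}=(ABC)(a,b).$$
The factor $B(x,y)$ cancels. Summing over the pairs with $(ABC)(a,b)>0$, we bound the expectation by
$$\sum_{a,b}\sqrt{\pi(a)\pi(b)}\;\frac{\sum_xA(a,x)(BC)(x,b)\cdot\sum_y(AB)(a,y)C(y,b)}{(ABC)(a,b)}.$$
Both inner sums equal $(ABC)(a,b)$. What remains is $\sum_{a,b}\mathbb P[x_1=a,\ y_3=b]=1$. ∎

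**Lemma 4.3.** *If $m\ge K^2nD$, then some fixed triple is useful with probability at least $\delta:=1/(32k^3)$.*

*Proof.* Suppose not. Then each of the following *bad* events has probability at most $1/32$.

1. Some triple is useful. This follows from a union bound.
2. Some shift wraps around modulo $K$. Each shift does so with probability $1/K$.
3. The walk meets a vertex of live degree less than $KD$. For each of its $k+1$ vertices, this has probability at most $nKD/(2m)\le1/(2K)$.
4. $\kappa_{1k}<1/(32Kn)$. Here we use Markov's inequality and $\mathbb E[1/\kappa_{1k}]\le\big(\sum_x\sqrt{\pi(x)}\big)^2\le Kn$.

Outside event 2, we have $e_t\preceq e_{t+1}$ when $\sigma_t=+1$, and $e_{t+1}\preceq e_t$ when $\sigma_t=-1$. Outside event 3, we have $\kappa_{tt}\le1/D$ for all $t$.

We first bound $\kappa_{k-1,k}$. With probability at least $7/8$, none of the events 1–3 occurs and the ratio in Lemma 4.2 is at most $32$. In that case $e_1,e_3\preceq e_2$, so (2) must fail for the triple $(1,2,3)$. Therefore
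$$\kappa_{13}\le\frac1{D^2R}\qquad\text{and}\qquad\kappa_{12}\kappa_{23}\le\frac{32}{D^3R}.$$
So one of $\kappa_{12}$ and $\kappa_{23}$ is at most $6/\sqrt{D^3R}$.

The variables $\kappa_{12}$, $\kappa_{23}$ and $\kappa_{k-1,k}$ have the same distribution. Indeed, each belongs to a two-step walk with shift $-1$, which in the first case is read backwards. Hence
$$\kappa_{k-1,k}\le6/\sqrt{D^3R}\tag{3}$$
holds with probability at least $7/16$. We can therefore fix a walk that satisfies (3) and avoids all four bad events.

Call the even positions $h\le k-1$ *peaks*. Consider an interval $[i,j]$ that contains a peak, where $i$ is odd, and $j$ is odd or equal to $k$. By the choice of shifts, a heaviest edge of the interval occurs at a peak $h$, and $i<h<j$. Since $(i,h,j)$ is not useful,
$$\kappa_{ij}<\kappa_{i,h-1}\,\kappa_{h+1,j}/R.$$

Starting with $[1,k]$, we split in this way until no peak is left. For odd $k$, there are $(k-1)/2$ splits, and $(k+1)/2$ single positions remain. For even $k$, there are $(k-2)/2$ splits, and $(k-2)/2$ single positions remain together with the interval $[k-1,k]$. Using (3) in the even case, we get in both cases
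$$\kappa_{1k}\le6D^{-(k+1)/2}R^{-(k-1)/2}=\frac6{200Kn}<\frac1{32Kn}.$$
This is event 4, a contradiction. ∎

### 4.3 Publishing Walks

Next, we let many nodes publish walks to the same few destinations. Let $\tau=(\tau_1,\dots,\tau_r)\in\{\pm1\}^r$ with $r\le k$. In step $t$, a *$\tau$-walk* shifts its current node by $\tau_t$ and then crosses a uniform incident edge.

Let $p(z,b)$ be the probability that a $\tau$-walk from $z$ ends at $b$. For a live edge $e$, let $p_e(z,b)$ be the probability that it ends at $b$ and uses only edges $\preceq e$.

The procedure $\mathrm{Spread}(\tau)$ works as follows. Each vertex simulates its $K$ nodes.

1. Each node $b$ draws an independent *clock* $T_b\sim\mathrm{Exp}(1)$ and broadcasts the counter $c_r(b,b)=\lceil k/T_b\rceil$. This counter carries the empty walk. We set $c_r(z,b)=0$ for $z\ne b$.
2. For $t=r,\dots,1$, each node $z$ computes, for every $b$,
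$$c_{t-1}(z,b)=\Big\lfloor\xi+\frac1{d(z)}\sum_{\text{arcs }(z+\tau_t\to z')}c_t(z',b)\Big\rfloor,$$
where $\xi\in[0,1)$ is uniform and fresh for each counter.

   If the result is positive, $z$ picks an arc in the sum with $c_t(z',b)>0$ and prepends it to the walk carried by that counter. It picks the arc so that the heaviest edge of the resulting walk is as light as possible. The new counter carries this walk. Then $z$ broadcasts $b$, the counter and the arc, and publishes the underlying edge.

A shift does not change the underlying vertex. So each carried walk is also a walk in the input graph, and all its edges are published.

**Lemma 4.4.** *With high probability, $\mathrm{Spread}(\tau)$ takes $O(k^3\log n)$ rounds. Moreover, fix $z$, $b$ and $e$, and condition on any clocks with $T_b\le p_e(z,b)$. Then with probability at least $1/2$, the counter $c_0(z,b)$ is positive and its walk uses only edges $\preceq e$.*

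*Proof.* The rounding is unbiased. Given the clocks, the mean of $c_t(z,b)$ is therefore $\lceil k/T_b\rceil$ times a transition probability, and these probabilities sum to one over $b$. We have $\mathbb P[T_b<n^{-3}]\le n^{-3}$ and
$$\mathbb E\big[\lceil k/T_b\rceil\,\mathbf 1_{T_b\ge n^{-3}}\big]=O(k\log n).$$
For fixed $z$ and $t$, the expected number of positive counters is thus $O(k\log n)$. Counters for different $b$ are independent, so a Chernoff bound gives the same estimate with high probability. Also with high probability, all counters are polynomially bounded. There are $K$ nodes per vertex and $r\le k$ steps, which gives the round bound.

For the second claim, define counters $c'_t$ with the same initial values and the same $\xi$, but replace the terms of arcs heavier than $e$ by zero. By induction, $c'_t\le c_t$. A second induction shows that if $c'_t(z,b)>0$, then the walk carried by $c_t(z,b)$ uses only edges $\preceq e$.

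The mean of $c'_0(z,b)$ is $\mu=p_e(z,b)\lceil k/T_b\rceil\ge k$. Rounding a number $x\ge0$ adds variance at most $x$. The variance of an average is at most the average of the variances. By induction, $\operatorname{Var}c'_t(z,b)\le(r-t)\,\mathbb E\,c'_t(z,b)$. The second moment method now gives
$$\mathbb P[c'_0(z,b)>0]\ge\frac{\mu^2}{\mu^2+r\mu}\ge\frac12,$$
as claimed. ∎

### 4.4 Main Algorithm

Initially all edges are live. Let $\Lambda=Ck^4R\log^2n$ for a sufficiently large constant $C$. We repeat the following phase.

**Step 1: Splitting.** Each vertex broadcasts its live degree and the boundaries of its $K$ blocks. Afterwards, both endpoints of every edge copy know which nodes it joins. If $m<K^2nD$, the algorithm stops and outputs all published edges and all live edges.

**Step 2: Spreading.** For each triple $1\le i<h<j\le k$, run $\mathrm{Spread}(-\sigma_{h-1},\dots,-\sigma_i)$ and $\mathrm{Spread}(\sigma_h,\dots,\sigma_{j-1})$ with independent randomness.

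**Step 3: Sampling.** Each vertex $v$ publishes each of its live edges independently with probability $\min\{1,\Lambda/d(v)\}$.

**Step 4: Discarding.** An edge $e$ ceases to be live if its endpoints are joined by a path of at most $2k-1$ published edges, all of them $\preceq e$.

Both endpoints can carry out Step 4 without communication, and they reach the same decision.

**Lemma 4.5.** *If $m\ge K^2nD$, then in expectation $\Omega(m/k^3)$ edges cease to be live in one phase.*

*Proof.* Fix the triple $(i,h,j)$ from Lemma 4.3. We use superscripts $-$ and $+$ for its two calls to Spread. They correspond to following the walk of Section 4.2 backwards from $x_h$ to $x_i$, and forwards from $y_h$ to $y_j$. Let $q(a,b)=\mathbb P[x_i=a,\ y_j=b]$.

Suppose step $h$ is the arc $x\to y$ with underlying edge $e$, and suppose $x_i=a$ and $y_j=b$. Then
$$p^-(x,a)=\kappa_{i,h-1}\sqrt{\pi(a)/\pi(x)},\qquad p^+(y,b)=\kappa_{h+1,j}\sqrt{\pi(b)/\pi(y)}.$$
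So (2) is equivalent to
$$\sqrt{d(x)d(y)}\;p^-(x,a)\,p^+(y,b)\le2KmR\,q(a,b).\tag{4}$$
Given this arc, the triple is useful with probability
$$\rho=\sum_{(a,b)\text{ satisfying }(4)}p_e^-(x,a)\,p_e^+(y,b).$$
The average of $\rho$ over the $2Km$ arcs is at least $\delta$.

For the analysis only, we assign labels to some arcs with $\rho>0$. Let $a^*$ minimize $T^-_a/p^-_e(x,a)$, and let $b^*$ minimize $T^+_b/p^+_e(y,b)$. The arc receives the *label* $(a^*,b^*)$ if the following three conditions hold.

* Both minima are at most one.
* The pair $(a^*,b^*)$ satisfies (4).
* The counters $c^-_0(x,a^*)$ and $c^+_0(y,b^*)$ are positive, and their walks use only edges $\preceq e$.

Put $\zeta=\sum_ap^-_e(x,a)\le1$. The first minimum is exponential with rate $\zeta$, and it is independent of the index that attains it. So the probability that $a^*=a$ and this minimum is at most one equals
$$p_e^-(x,a)\,\frac{1-\exp(-\zeta)}\zeta\ge\frac{p_e^-(x,a)}2.$$
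The same bound holds for $b^*$. By Lemma 4.4 and the independence of the two calls, the arc is labeled with probability at least $\rho/16$. The expected number of labeled arcs is thus at least $Km\delta/8$.

Call a labeled arc $x\to y$ with edge $e$ *served* if Step 3 publishes the edge $e'\preceq e$ of some arc $x'\to y'$ with the same label $(a,b)$. In that case, the published edges contain a walk through the vertices underlying
$$x,\ a,\ x',\ y',\ b,\ y.$$
It has $2(h-i)+1+2(j-h)\le2k-1$ edges, all of them $\preceq e$. So $e$ ceases to be live.

It remains to count the labeled arcs that are not served. An arc with label $(a,b)$ has $T^-_a\le p^-(x,a)$ and $T^+_b\le p^+(y,b)$. By (4),
$$\min\{d(x),d(y)\}\le\Delta_{ab}:=\min\left\{n,\ \frac{2KmR\,q(a,b)}{T_a^-T_b^+}\right\}.$$

Condition on Step 2, and list the distinct edges underlying the arcs with label $(a,b)$ in increasing order. Step 3 publishes each of them independently with probability at least $\min\{1,\Lambda/\Delta_{ab}\}$. In expectation, at most $\Delta_{ab}/\Lambda$ of them come before the first published one. Each edge underlies $2K$ arcs. So in expectation at most $2K\Delta_{ab}/\Lambda$ arcs with this label are not served.

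For an $\mathrm{Exp}(1)$ variable $T$, we have $\mathbb P[T<n^{-6}]\le n^{-6}$ and $\mathbb E[T^{-1}\mathbf 1_{T\ge n^{-6}}]=O(\log n)$. The two families of clocks are independent, and $\sum_{a,b}q(a,b)=1$. Hence
$$\sum_{a,b}\mathbb E\,\Delta_{ab}\le(Kn)^2\cdot n\cdot2n^{-6}+O(KmR\log^2n)=O(KmR\log^2n).$$

The expected number of labeled arcs that are not served is therefore $O(K^2mR\log^2n/\Lambda)$. For large $C$, this is at most $Km\delta/16$. So at least $Km\delta/16$ arcs are served in expectation. Dividing by $2K$, at least $\delta m/32$ edges cease to be live in expectation. ∎

**Theorem 1.3** (Restated). *Let $2\le k\le\log n$ and $1\le R\le n^{1/k}$. For graphs with polynomially bounded positive integer weights, there is a BCC algorithm that with high probability computes an agreed $(2k-1)$-spanner with $\tilde O(S_k(n,R))$ edges in $\tilde O(R)$ rounds.*

*Proof.* Section 4.1 covers $k=2$, so let $k\ge3$. Both endpoints of an edge always know whether it is published and whether it is live. Every omitted edge has a detour of at most $2k-1$ published edges, none heavier than itself. The output is thus always an agreed $(2k-1)$-spanner.

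By Lemma 4.5, the expectation of $m\cdot\mathbf 1_{m\ge K^2nD}$ shrinks by a factor $1-\Omega(k^{-3})$ in each phase. With high probability, the algorithm therefore stops after $O(k^3\log n)$ phases.

By Lemma 4.4 and a Chernoff bound for Step 3, each phase takes $O(k^6\log n+\Lambda)$ rounds with high probability. The total is $O(k^8R\log^3n)=\tilde O(R)$ rounds.

In this time, $\tilde O(nR)$ edges are published, and $nR\le n^{1+1/k}\le S_k(n,R)$. Fewer than $K^2nD=O(k^2S_k(n,R))$ edges remain live. ∎

## 5 Conclusion

For every fixed $k$ for which the girth conjecture holds, agreeing on a $(2k-1)$-spanner of optimal size is as expensive as broadcasting all of it, up to logarithmic factors. With fewer rounds, the best attainable size is $S_k(n,R)$, again up to logarithmic factors. The lower bound uses only the total length of the messages. It therefore persists even if they are written by a helper who sees the whole graph.

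Our algorithm for $k\ge3$ relies on every vertex hearing every published edge. In the Broadcast CONGEST model, the lower bound still applies, and the algorithm of Forster and de Vos matches it at $R=n^{1/k}$. We leave open whether it can also be matched there for smaller $R$.
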